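# Minimum-Cost Shortest-Path Interdiction by Upgrading Arcs on Planar Digraphs with Weighted $l_\infty$ Norm in $O(n\log n)$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Li solved the minimum-cost shortest-path interdiction problem with the weighted $l_\infty$ norm in $O(n\log n)$ time on trees, and proposed its extension to wider graph classes. We attain the same bound, in expectation, on every planar digraph with nonnegative real weights and an arbitrary set of terminals. The algorithm is randomized and always returns an exact optimum. Its bound on arithmetic operations does not depend on the magnitudes of the data. It combines parametric search with random sampling and a feasibility test that becomes faster as the search proceeds. For the double interdiction problem on the same graphs, we obtain $O(n\log n)$ expected time when the additional constraint concerns prescribed routes, and $n\log^{O(1)}n$ expected time when it concerns the sum of shortest distances.

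**Keywords:** network interdiction problem; upgrading arcs; shortest path; planar digraph; parametric search; weighted $l_\infty$ norm

**MSC:** 90C27

## 1. Introduction

In shortest-path interdiction, one party spends resources to lengthen the routes available to another. Models with continuous increases of arc lengths go back to Fulkerson and Harding [2]. On trees, Zhang, Guan and Pardalos [3] solved the minimum-cost problem with the weighted $l_1$ norm in $O(n^2)$ time. For the weighted $l_\infty$ norm, Zhang and Li [1] gave $O(n\log n)$ algorithms for this problem (MCSPIT$_\infty$) and its double version (MCDSPIT$_\infty$). A restricted inverse variant, also on trees, is studied in [4]. The extension to other graphs, such as series–parallel graphs, is raised in [1].

We consider all planar digraphs. Let $G=(V,E)$ be a planar digraph of size $n=|V|+|E|$, with a root $s$ and a nonempty set $Y$ of terminals reachable from $s$. Each arc has a weight $w(e)\ge0$, an upper bound $u(e)\ge w(e)$ and a cost $c(e)>0$. Write $d_{\hat w}$ for distance under weights $\hat w$. Given $D$, the problem is

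$$
(\mathrm{MCSPIP}_\infty)\qquad
\begin{aligned}
\min_{\hat w}\quad&\max_{e\in E}c(e)\bigl(\hat w(e)-w(e)\bigr)\\
\text{s.t.}\quad&d_{\hat w}(s,t)\ge D,\quad t\in Y,\\
&w(e)\le\hat w(e)\le u(e),\quad e\in E.
\end{aligned}
$$

The double problem MCDSPIP$_\infty$ also requires $\sum_{t\in Y}d_{\hat w}(s,t)\ge B$. For a rooted tree with leaf set $Y$, these are the problems of [1].

On a tree, once the saturated edges are known, the optimum is a maximum of one explicit ratio per leaf. A planar digraph may have exponentially many routes, and a distance under affine arc lengths may have $n^{\Omega(\log n)}$ breakpoints [5]. Bisection gives a bound that depends on the bit length of the data. The standard way to avoid this dependence is Megiddo's parametric search [6]. Fernández-Baca and Slutzki [7] obtained linear time for a class of such searches on graphs of bounded treewidth. For planar graphs with real data, the closest published work known to us is that of Karczmarz and Sankowski [8]. Their parallel shortest-path method yields $\tilde O(n^{9/8})$ time for the related minimum ratio cycle problem. Here $\tilde O$ hides polylogarithmic factors.

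**Table 1.** Earlier bounds and the results of this paper. Our results assume nonnegative weights.

| Problem | Graphs | Complexity | Reference |
|---|---|---|---|
| MCSPIT$_\infty$, MCDSPIT$_\infty$ | trees | $O(n\log n)$ | [1] |
| Minimum ratio cycle (related) | planar | $\tilde O(n^{9/8})$ | [8] |
| MCSPIP$_\infty$ | planar | $O(n\log n)$ expected | Theorem 1 |
| Double problem, prescribed routes | planar | $O(n\log n)$ expected | Corollary 1 |
| MCDSPIP$_\infty$ | planar | $\tilde O(n)$ expected | Theorem 2 |

The main result rests on two estimates. A parametric shortest-path problem on a planar piece of size $r$ needs only $O(r^{0.47})$ feasibility tests in expectation. Once almost all pieces of that size have affine boundary distances, a test on the whole graph costs only $\tilde O(n/\sqrt r)$. The gap between the exponents lets us pass to larger and larger pieces. By random sampling, only a few pieces have to be treated parametrically.

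Several ideas are borrowed. Accelerating the test during a search is due to Frederickson [9]; see also [7]. The sampling argument is of the kind used by Clarkson and Shor [10]. Lemma 3 adapts the near lists and heavy vertices of Karczmarz, Nadara and Sokołowski [11], whose trade-off was improved in [12], and the truncated doubling of Spencer [13]. We prove it because we can afford only one logarithm per arc. Lemma 5 is a variant of the cutting argument of Mozes and Wulff-Nilsen [15].

Section 2 reduces the problem to a search for one number. Section 3 bounds the number of tests, and Section 4 solves MCSPIP$_\infty$. Section 5 treats double interdiction, and Section 6 concludes.

## 2. Properties of the Problems

We count arithmetic operations, comparisons and random choices at unit cost. As in [1], define

$$w_\lambda(e):=\min\{u(e),\,w(e)+\lambda/c(e)\}.$$

This vector has cost at most $\lambda$ and dominates every upgrade of cost at most $\lambda$. Distances are monotone in the weights. Hence, for either problem, the optimal value $\lambda^*$ is the least $\lambda\ge0$ for which $w_\lambda$ is feasible, and $w_{\lambda^*}$ is optimal.

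A *test* decides whether $\lambda<\lambda^*$. It takes $O(n)$ time by the planar shortest-path algorithm of [16]. Tests at $0$ and at $\max_e c(e)(u(e)-w(e))$ detect the trivial and infeasible cases. Otherwise we maintain a *bracket* $I=[\alpha,\beta]$ with $\alpha<\lambda^*\le\beta$. In the lemmas, tests are counted separately from time.

**Lemma 1** ([6])**.** *Given $b$ numbers, $O(b)$ time and $O(\log(b+1))$ tests suffice to shrink $I$ so that its interior contains none of them.*

**Proof.** Repeatedly select and test the median of the numbers still in the interior. □

We apply Lemma 1 to the numbers $c(e)(u(e)-w(e))$, at total cost $O(n\log n)$. From now on, all arc lengths are affine and nonnegative on $I$.

A *round* is a set of comparisons that can be made simultaneously. Suppose a shortest-path algorithm only adds and compares lengths, and uses time $T$ and $\rho$ rounds. We can simulate it on affine lengths by applying Lemma 1 to the crossing points in each round. This takes $O(T)$ time and $O(\rho\log T)$ tests. The resulting affine formulas hold in the interior of the final bracket, and by continuity at its ends.

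### 2.1. Planar Tools

A *network* is a connected simple plane graph in which every edge carries two opposite arcs, with lengths affine and nonnegative on $I$. To turn $G$ into a network, delete loops and unreachable vertices, and subdivide each arc, giving one half length zero. Give each missing opposite arc a constant length exceeding the total length of all arcs on $I$. Any network can be triangulated by similarly long edges. These changes preserve distances from $s$, so we assume that $G$ is a triangulated network with $n$ vertices.

A *source* for a network is an extra vertex $\sigma$ with arcs, of nonnegative affine lengths, to a nonempty set of its vertices. These arcs need not respect planarity.

We use three known results. The last two concern a fixed value of $\lambda$.

**(F1)** [17] There is a constant $r_0\ge2$ such that, for $r_0\le r\le h$, an *$r$-division* of a triangulated $h$-vertex network can be found in $O(h)$ time. It covers the edges by $O(h/r)$ connected pieces with at most $r$ vertices each. The boundary $\partial P$ of a piece $P$ consists of its vertices shared with other pieces. It has size $O(\sqrt r)$ and lies on $O(1)$ faces of $P$, called holes.

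**(F2)** [18] All distances among $k$ vertices lying on $O(1)$ faces of an $h$-vertex network can be found in $O((h+k^2)\log h)$ time.

**(F3)** [14,19] Let a digraph consist of $a$ explicit nonnegative arcs and of cliques with at most $k$ vertices each, $k\ge2$, and $b$ vertices in total. Suppose each clique is the distance matrix of vertices on one face of a network, given in cyclic order, with each entry available in $O(1)$ time. Then single-source distances can be found in $O((a+b\log k)\log(a+b))$ time.

Statement (F3) is the Fakcharoenphol–Rao algorithm with the range-minimum structure of Kaplan et al., as described in [20, Sections 2 and 3]. The bound includes building that structure, so the matrices are never read in full.

### 2.2. Sampling

A *task* is a finite family of concave piecewise affine functions of $\lambda$, such as distances. It is *settled* if all its functions are affine on $I$. A concave function $f$ is affine on $I$ exactly when

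$$2f\bigl((\alpha+\beta)/2\bigr)=f(\alpha)+f(\beta).$$

Thus three evaluations *check* a task, and give its formulas if it is settled.

**Lemma 2.** *Draw $k$ tasks independently and uniformly from a set $\mathcal U$, and shrink $I$ in any way that settles them. In expectation, at most $2|\mathcal U|/(k+1)$ tasks of $\mathcal U$ remain unsettled.*

**Proof.** For task $j$, let $[a_j,b_j]$ be the largest subinterval of the original bracket, with $a_j<\lambda^*\le b_j$, on which its functions are affine. The new bracket lies in $[a_i,b_i]$ for every drawn $i$. If $j$ remains unsettled, then $a_j>a_i$ for all drawn $i$, or $b_j<b_i$ for all drawn $i$. For an independent uniform $j$, each event has probability at most $1/(k+1)$ by symmetry. □

The *sampling loop* with parameter $\theta>1$ repeatedly checks all tasks, draws $\lceil4\theta\rceil$ unsettled ones, and settles them. By Markov's inequality, an iteration reduces the number of unsettled tasks by a factor of at least $\theta$ with probability at least $1/2$. A reduction by $\theta^j$ therefore takes at most $2j$ iterations in expectation.

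## 3. Parametric Shortest Paths with Few Tests

We begin with a lemma for dense digraphs, which does not use planarity.

**Lemma 3.** *Let a simple digraph have at most $N$ vertices, all reachable from $\sigma$, and $M$ arcs of nonnegative length. The distances from $\sigma$ can be computed by additions and comparisons in $O(M\log N)+\tilde O(N^{1.9})$ time and $\tilde O(N^{0.9})$ rounds.*

**Proof.** Put $p=\lceil N^{0.1}\rceil$ and $q=p^5$. Replace each length $\ell$ by the lexicographically ordered pair $(\ell,1)$, so that all lengths are positive. The *key* of a walk is its length followed by the index of its last vertex. Starting with $\sigma$, we *finish* vertices in the order of the keys of their shortest paths from $\sigma$.

The *label* of an unfinished vertex $v$ is the minimum of $d(\sigma,y)+\ell(y,v)$ over finished $y$. We regard the labels as the current arcs out of $\sigma$. Let $X$ be the next $p$ vertices to be finished, or all remaining vertices if there are fewer. Each $x\in X$ has a shortest path $\Pi_x$ from $\sigma$ whose other vertices lie in $X$. We use the following observation.

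$(*)$ If $y$ precedes $z$ on $\Pi_x$, then fewer than $p$ unfinished vertices are ends of walks from $y$ with key smaller than that of $\Pi_x[y,z]$.

Indeed, each such vertex comes before $z\in X$ in the finishing order.

*Data structures.* Sort the arcs out of each vertex by key, in $O(M\log N)$ time and $O(\log N)$ rounds [21]. Let $\mathrm{Out}(y)$ be the first $p$ arcs from $y$ to unfinished vertices; for $y=\sigma$, use the labels. By $(*)$, every arc $(y,z)$ of $\Pi_x$ belongs to $\mathrm{Out}(y)$.

Each $y\ne\sigma$ has a list $L(y)$ of at most $p$ unfinished vertices, each stored with the length of a walk from $y$. Initially $L(y)=\{y\}$, with length zero. A vertex leaves a list only when it is finished. The lists of finished vertices are kept but not extended.

A vertex becomes *heavy* after its $q$th insertion into a list. It is *available* if it is neither heavy nor finished, and only available vertices are inserted. Thus there are at most $Nq$ insertions, and at most $Np/q$ unfinished heavy vertices at any time. We keep two linked copies of the sorted arcs, one restricted to unfinished heads and one to available heads. All deletions from these copies take $O(M)$ time.

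A *candidate* of $y$ is an available vertex outside $L(y)$ that is the head of an arc from a member of $L(y)$. Its key is the least one obtained by extending a stored walk by one arc. Once $y$ has no candidate, it never has one again, and it may be marked *closed*. An unfinished vertex $y$ is *pending* if it is not closed and $|L(y)|<p$.

*Repair step.* If at least $pq$ vertices are pending, choose $pq$ of them. For all of them simultaneously, find the best $p$ candidates, or all candidates if there are fewer. It suffices to inspect the first $2p$ arcs with available heads from each list member.

Then visit the chosen vertices one at a time. Insert into $L(y)$ its best computed candidate that is still available; this is its best current candidate. If none is left and $y$ had fewer than $p$ candidates, close $y$. If none is left and it had $p$, then $p$ vertices have become heavy during this step.

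Each step therefore makes $pq$ insertions and closings in total, or creates $p$ heavy vertices. So there are $O(N/p)$ repair steps, each taking $\tilde O(qp^3)=\tilde O(N)$ time.

*Claim.* If $y\ne\sigma$ lies on $\Pi_x$, is not pending, and is followed on $\Pi_x$ by no heavy vertex, then $x\in L(y)$.

Suppose $x\notin L(y)$. The vertices after $y$ on $\Pi_x$ have always been available, and $x$ has never been in $L(y)$. We show by induction over the insertions that members on $\Pi_x[y,x]$ are stored with their exact distances from $y$, and that all members have keys smaller than that of $\Pi_x[y,x]$.

At an insertion, the first vertex $z$ of this subpath missing from the list is a candidate with the key of $\Pi_x[y,z]$. The inserted vertex has no larger key and is not $x$. If it lies on the subpath, it must be $z$, because lengths are positive. This completes the induction. The first missing vertex is a candidate now as well, so $y$ is not closed. Hence $|L(y)|=p$, contradicting $(*)$.

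*Finishing step.* If fewer than $pq$ vertices are pending, sort the labels. Let $Z$ consist of $\sigma$, the pending vertices and the unfinished heavy vertices. Put

$$U=Z\cup\bigcup_{v\in Z}\ \bigcup_{(v,y)\in\mathrm{Out}(v)}L(y).$$

For $x\in X\setminus Z$, apply the claim to the successor of the last vertex of $Z$ on $\Pi_x$. This gives $X\subseteq U$. Also $|U|=O(p^8+N/p^2)$.

For $y\in U$, let $A_0(y)$ consist of the arcs of $\mathrm{Out}(y)$ with heads in $U$. To form $A_{i+1}(y)$, take the walks in $A_i(y)$ and their extensions by walks in $A_i(z)$, where $z$ is the current end. Keep the best walk to each vertex, and then the $p$ walks with least keys. Only keys are stored.

By $(*)$ and induction, $A_i(y)$ contains the key of $\Pi_x[y,z]$ whenever that subpath has between $1$ and $2^i$ arcs. Thus $A_{\lceil\log_2p\rceil}(\sigma)$ gives $X$ and its distances, in $\tilde O(|U|p^2)=\tilde O(N)$ time. Finish $X$ and update the labels.

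There are $O(N/p)$ steps of both kinds, each using polylogarithmically many rounds. Label updates inspect each arc once in total. The bounds follow. □

**Lemma 4.** *Given an $h$-vertex network $H$ and a source $\sigma$, all distances from $\sigma$ can be settled in $O(h\log h)$ expected time with $O(h^{0.47})$ expected tests.*

**Proof.** For bounded $h$, simulate Dijkstra's algorithm. Otherwise triangulate $H$, take an $r$-division with $r=h^{0.96}$, and proceed in three stages.

(1) For each piece $P$ and $x\in\partial P$, form the task of the distances in $P$ from $x$ to $\partial P$. If $\sigma$ has arcs into $P$, form the corresponding task for $\sigma$ as well. By (F2) and Dijkstra's algorithm, all tasks can be checked in $O(h\log h)$ time. Run the sampling loop with $\theta=h^{0.01}$, settling each drawn task by recursion on its piece. There are $O(h)$ tasks, so $O(1)$ expected iterations settle all of them.

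(2) Use these affine distances as arcs of a digraph on $\sigma$ and the boundary vertices. Paths in $H$ split at boundary vertices into paths within pieces, so this digraph preserves distances from $\sigma$. It has $O(h^{0.52})$ vertices and $O(h)$ arcs. Keep the shortest of any parallel arcs, using $O(\log h)$ rounds, and simulate Lemma 3. This settles the distances to all boundary vertices in $O(h\log h)+\tilde O(h^{0.988})$ time with $\tilde O(h^{0.468})$ tests.

(3) For each piece $P$, join $\sigma$ to every $x\in\partial P$ by an arc of length $d(\sigma,x)$, and keep its arcs to the other vertices of $P$. The resulting distances in $P$ equal those in $H$. They form one task per piece, and the same sampling loop settles all of them.

The worst-case expectations over networks with at most $h$ vertices satisfy

$$
\begin{aligned}
\mathrm{time}(h)&\le O(h\log h)+O(h^{0.01})\,\mathrm{time}(h^{0.96}),\\
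\mathrm{tests}(h)&\le\tilde O(h^{0.468})+O(h^{0.01})\,\mathrm{tests}(h^{0.96}).
\end{aligned}
$$

Since $0.01+0.96<1$ and $0.01+0.96\cdot0.47<0.47$, induction proves the lemma. □

## 4. Solving the Problem MCSPIP$_\infty$

We now accelerate the test. Since (F3) needs vertices on one face, we first replace a piece with several holes in a way that remains valid as $\lambda$ varies.

**Lemma 5.** *Let $P$ be a network with at most $r$ vertices, let $\partial P$ lie on $O(1)$ holes, and let $\mu\in I$. In $O(r\log r)$ time we can build $O(1)$ networks of size $O(r)$, called disks. Each has $O(|\partial P|)$ marked copies of vertices of $\partial P$, all on one face, with these properties.*

*(i) For every $\lambda\in I$, the distance between two marked vertices of a disk is at least the distance in $P$ between their originals.*

*(ii) For all $x,y\in\partial P$, equality holds at $\mu$ for some copies of $x$ and $y$ in some disk.*

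*(iii) If $\mu$ is interior to $I$ and $d_P(x,y)$ is affine on $I$, these copies give equality throughout $I$.*

**Proof.** For each hole, take $P$ itself and mark the boundary vertices on that hole.

For each ordered pair $F,F'$ of distinct holes containing boundary vertices, remove a small open disk from each face. Then $P$ lies in an annulus. Join each boundary vertex on $F$ to the rim inside $F$ by a pendant edge with zero lengths, and do the same for $F'$. The new ends represent the boundary vertices.

At $\mu$, compute a shortest-path tree from one pendant vertex of $F$. Let $T_y$ be its path to a pendant vertex $y$ of $F'$, and let $Q$ be one of these paths. In the universal cover of the annulus, the lifts of $Q$ bound consecutive closed regions $\Omega_i$, $i\in\mathbb Z$. Our disk is the lifted graph in $\Omega_0\cup\Omega_1$. It is built by gluing two copies of the graph cut along $Q$. It is connected, since every vertex reaches $Q$ and some cycle of $P$ separates $F$ from $F'$. We mark its pendant vertices, which lie on the outer face. Walks project to walks of equal length, giving (i).

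Each $T_y$ follows an initial part of $Q$ and never meets $Q$ afterwards. Hence each lift of $T_y$ lies in one region, and the strip between two consecutive lifts lies in two consecutive regions. Take a shortest path at $\mu$ from a pendant vertex $x$ of $F$ to $y$. From its first vertex on $T_y$ onwards, replace it by $T_y$. The result is still shortest, and its lift stays in one such closed strip. A translate lies in $\Omega_0\cup\Omega_1$, giving (ii).

In case (iii), the length of this lifted path minus $d_P(x,y)$ is affine, nonnegative on $I$, and zero at an interior point. It is therefore zero on $I$. □

**Lemma 6.** *Let $r_0\le r\le n^{0.98}$. With $O(n\log r)$ expected time and $O(r^{0.48})$ expected tests, we can shrink $I$ and build a structure that performs any test for MCSPIP$_\infty$ at $\lambda\in I$ in $O(nr^{-1/2}\log r\log n)$ time.*

**Proof.** Take an $r$-division of $G$. Add $s$ to the boundary of each piece containing it, which adds at most one hole per piece.

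The first family of tasks contains, for each $P$ and $x\in\partial P$, the distances in $P$ from $x$ to $\partial P$. For each piece containing terminals, it also contains the task

$$\varphi_P(x):=\min_{t\in Y\cap P}d_P(x,t),\qquad x\in\partial P.$$

These functions are distances from a source in the reverse of $P$. Thus Lemma 4 can settle any task in the family.

Run the sampling loop with $\theta=r^{0.01}$ until at most $n/r^2$ tasks are unsettled. This takes $O(1)$ expected iterations. Each uses $O(n\log r+r^{1.01}\log r)=O(n\log r)$ expected time and $O(r^{0.48})$ expected tests.

For each piece whose tasks are all settled, apply Lemma 5 at the midpoint of $I$. The second family has one task per marked vertex: its distances to the marked vertices of its disk. Run the same loop on this family, with the same bounds.

Call a piece *good* if all its tasks in both families are settled. There are at most $2n/r^2$ other pieces, with $O(n/r)$ arcs altogether. Form a digraph from

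- the arcs of the pieces that are not good;
- the distance cliques on the marked vertices of the disks of good pieces;
- zero-length arcs in both directions between each marked copy and its original.

By Lemma 5, at every $\lambda\in I$ this digraph preserves the distances from $s$ to all boundary vertices and to all vertices of pieces that are not good. A clique entry is evaluated from its affine formula in $O(1)$ time. Hence (F3) computes these distances within the stated bound.

The distance from $s$ to the nearest terminal of a good piece $P$ is

$$\min_{x\in\partial P}\bigl(d(s,x)+\varphi_P(x)\bigr).$$

All these minima take $O(n/\sqrt r)$ time. We obtain $\min_{t\in Y}d(s,t)$ and compare it with $D$. □

The complete method is as follows. Instances of bounded size skip Steps 3 and 4.

**Algorithm 1** $[\hat w,\lambda^*]:=\mathrm{MCSPIP}_\infty(G,s,Y,w,u,c,D)$

1. Detect the trivial and infeasible cases.
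2. Make all lengths affine by Lemma 1, and turn $G$ into a triangulated network.
3. Put $r_i=n^{0.98^i}$ for $i\ge1$. Let $L$ be the last index with $r_L\ge r_0$.
4. For $i=L,\dots,1$, apply Lemma 6 with $r=r_i$. Use the test built at level $i+1$, or the ordinary test if $i=L$.
5. Apply Lemma 4 to $G$ and $s$ with the last test built, obtaining $d(s,t)=a_t+b_t\lambda$ on $I=[\alpha,\beta]$.
6. Return $w_{\lambda^*}$ and
$$\lambda^*=\max\{(D-a_t)/b_t:\ t\in Y,\ a_t+b_t\alpha<D\}.$$

**Theorem 1.** *On planar digraphs with nonnegative real weights, Algorithm 1 solves MCSPIP$_\infty$ exactly in $O(n\log n)$ expected time.*

**Proof.** Every test is exact, so $\alpha<\lambda^*\le\beta$ throughout. The set in Step 6 is nonempty because $w_\alpha$ is infeasible. Its slopes $b_t$ are positive because $w_\beta$ is feasible. Step 6 thus returns the least feasible parameter.

Steps 1–3 and 6 take $O(n\log n)$ time. Apart from tests, Step 4 takes expected time

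$$\sum_iO(n\log r_i)=O(n\log n)\sum_i0.98^i=O(n\log n).$$

Since $r_L=O(1)$, level $L$ makes $O(1)$ expected tests. For $i<L$ we have $\sqrt{r_{i+1}}=r_i^{0.49}$. The tests at level $i$ therefore have expected cost

$$O\bigl(r_i^{0.48}\cdot nr_i^{-0.49}\log r_i\log n\bigr)=O(n\log n)\cdot r_i^{-0.01}\log r_i.$$

As $i$ decreases from $L$, the numbers $\log r_i$ grow geometrically from a positive constant. Hence $\sum_i r_i^{-0.01}\log r_i=O(1)$.

Finally, Step 5 takes $O(n\log n)$ expected time and makes $O(n^{0.47})$ expected tests, each costing $\tilde O(n^{0.51})$. The total is $O(n\log n)$. □

## 5. The Double Interdiction Problem on Planar Digraphs

On a tree, the route to a leaf is both prescribed and shortest. The additional constraint of [1] therefore has two natural extensions. For prescribed routes it reads

$$\sum_{e\in E}\nu(e)\hat w(e)\ge B,\tag{1}$$

where the given number $\nu(e)\ge0$ counts the routes through $e$.

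**Corollary 1.** *On planar digraphs with nonnegative real weights, MCSPIP$_\infty$ with constraint (1) can be solved exactly in $O(n\log n)$ expected time.*

**Proof.** Constraint (1) alone can be tested in $O(n)$ time. By Lemma 1 and one linear equation, we find the least $\lambda$ satisfying it, or detect infeasibility, in $O(n\log n)$ time. By monotonicity, the optimum is the larger of this value and the value from Theorem 1. □

For the sum of shortest distances, Lemma 6 does not apply, since it finds only the distance to the nearest terminal. We keep the ordinary test and make only polylogarithmically many calls to it. The method combines Lemma 2 with random hubs [24], arranged in a hierarchy as in [8].

**Theorem 2.** *On planar digraphs with nonnegative real weights, MCDSPIP$_\infty$ can be solved exactly in $\tilde O(n)$ expected time.*

**Proof.** It suffices to settle all distances from $s$, since all constraints are then affine on $I$.

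Call a family of $\tilde O(n)$ functions *easy* if

- all of them can be evaluated at a given $\lambda$ in $\tilde O(n)$ total time; and
- for any one of them, we can list in $\tilde O(n)$ time affine functions whose minimum it is on $I$.

One such function is settled by $O(\log n)$ rounds of comparisons. The sampling loop with $\theta=2$ thus settles an easy family in $\tilde O(n)$ expected time, tests included. We describe $O(\log^2n)$ families, each easy once its predecessors are settled. Identically infinite functions are ignored.

*Decomposition.* We use the recursive decomposition of [14,22], computable in $\tilde O(n)$ time. It is a tree of connected pieces, of height $O(\log n)$, with root $G$ and leaves of bounded size. Each internal piece is the union of its $O(1)$ children. The boundary of a child consists of its vertices shared with siblings or inherited from the parent's boundary, and lies on $O(1)$ holes. Moreover,

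$$\sum_P\bigl(|P|+|\partial P|^2\bigr)=O(n\log n).$$

Setting $\partial G=\{s\}$ preserves these bounds.

Let $H_P$ be the union of the boundary distance cliques of the children of $P$; for a leaf, let $H_P=P$. Its distances equal those in $P$. Write $k=k_P$ for its number of vertices, so that $\sum_Pk_P^2=\tilde O(n)$. We settle all distances in $H_P$ from the leaves upwards, treating pieces of equal height together. Thus the arcs of $H_P$ are already affine.

Let $f_j(x,y)$ be the least length of a walk with at most $j$ arcs in $H_P$. At a fixed $\lambda$, apply Lemma 5 to each child with $\mu=\lambda$. Then (F3) computes single-source distances in $H_P$ in $\tilde O(k)$ time. It also performs a Bellman–Ford step in that time: run it on each child's clique separately, with the current labels as arcs from a source.

*Hubs.* We have $f_j(x,y)=\min_v\bigl(f_{\lceil j/2\rceil}(x,v)+f_{\lfloor j/2\rfloor}(v,y)\bigr)$. A sum or minimum of concave piecewise affine functions has at most as many affine segments as its arguments have together. It follows, as in Gusfield [23], that each $f_j(x,y)$ with $j\le2k$ has $2^{O(\log^2n)}$ segments. For each segment, fix a simple path with at most $j$ arcs attaining it.

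Put $\eta_0=1$ and $\eta_{i+1}=\eta_i+\lceil\eta_i/2\rceil$, stopping at the first $\eta_m\ge k$. Choose nested sets $V(H_P)=S_0\supseteq\dots\supseteq S_m$. Each vertex, independently of the others, belongs to $S_i$ with probability $\min\{1,\gamma\log^2n/\eta_i\}$. For a large constant $\gamma$, Chernoff and union bounds give the following with probability at least $1-n^{-3}$:

- $|S_i|\eta_i=\tilde O(k)$ for every $i$;
- every fixed path with more than $\eta_i$ arcs reaches a vertex of $S_{i+1}$ after $a$ arcs, for some $\lceil\eta_i/2\rceil\le a\le\eta_i$.

Assume these events hold.

*Bounded walks.* For $i=0,\dots,m$, settle the functions $f_j(x,y)$ with $x\in S_i$ and $j\le\eta_i$. Bellman–Ford evaluates them in $\tilde O(k^2)$ time. For $i=0$, each is a minimum of $O(1)$ affine functions. For $x\in S_{i+1}$ and $\eta_i<j\le\eta_{i+1}$, throughout $I$,

$$f_j(x,y)=\min\Bigl\{f_{\eta_i}(x,y),\ \min_{\substack{v\in S_{i+1}\\ \lceil\eta_i/2\rceil\le a\le\eta_i}}\bigl(f_a(x,v)+f_{j-a}(v,y)\bigr)\Bigr\}.$$

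Indeed, every term is the length of a walk with at most $j$ arcs, and the fixed optimal path either has at most $\eta_i$ arcs or splits at a hub. Since $j-a\le\eta_i$, all $\tilde O(k)$ terms are already affine. These families are therefore easy.

*Distances within pieces.* For $x\in S_m$ we have $d_P(x,y)=f_{\eta_m}(x,y)$. For $i=m-1,\dots,0$, settle the distances from $S_i$. They can be evaluated in $\tilde O(k^2)$ time, and the hub property gives

$$d_P(x,y)=\min\Bigl\{f_{\eta_i}(x,y),\ \min_{v\in S_{i+1}}\bigl(f_{\eta_i}(x,v)+d_P(v,y)\bigr)\Bigr\}.$$

These families are easy as well. The last contains all distances in $H_P$.

*Distances from the root.* Finally, process the decomposition from the root downwards, one depth at a time, using

$$d_G(s,y)=\min_{x\in\partial P}\bigl(d_G(s,x)+d_P(x,y)\bigr),\qquad y\in V(H_P).$$

These families are easy, and every vertex belongs to a leaf.

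The hub events fail somewhere with probability $o(1)$. We stop an attempt after a sufficiently large $\tilde O(n)$ time limit and check, by three shortest-path computations, whether all distances from $s$ are settled. If they are not, we restart. By Markov's inequality, each attempt succeeds with constant probability. The bracket is always valid, so the answer is always exact. □

## 6. Conclusions and Further Research

For nonnegative real weights, the $O(n\log n)$ bound of [1] for minimum-cost interdiction extends, in expectation, from trees to all planar digraphs. This includes the series–parallel graphs proposed there. The same bound holds for double interdiction with prescribed routes, and a near-linear expected bound holds for the sum of shortest distances.

Unlike the algorithms of [1], ours are randomized. They do not improve the running time on trees. Their constants are large, and we have not implemented them. It remains to find a deterministic $O(n\log n)$ algorithm on planar digraphs and to reach $O(n\log n)$ in Theorem 2.

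## References

1. Zhang, Q.; Li, X. Minimum-cost shortest-path interdiction problem involving upgrading edges on trees with weighted $l_\infty$ norm. *Mathematics* **2025**, *13*, 3219.
2. Fulkerson, D.R.; Harding, G.C. Maximizing the minimum source-sink path subject to a budget constraint. *Math. Program.* **1977**, *13*, 116–118.
3. Zhang, Q.; Guan, X.; Pardalos, P.M. Maximum shortest path interdiction problem by upgrading edges on trees under weighted $l_1$ norm. *J. Glob. Optim.* **2021**, *79*, 959–987.
4. Zhang, Q.; Wang, Y.; Li, X.; Jia, J.; Guan, X.; Pardalos, P.M. The restricted inverse optimal value problem on shortest path under $l_\infty$ norm on trees. arXiv:2610.23710, 2026.
5. Gajjar, K.; Radhakrishnan, J. Parametric shortest paths in planar graphs. In *Proc. FOCS*, 2019.
6. Megiddo, N. Applying parallel computation algorithms in the design of serial algorithms. *J. ACM* **1983**, *30*, 852–865.
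7. Fernández-Baca, D.; Slutzki, G. Optimal parametric search on graphs of bounded tree-width. *J. Algorithms* **1997**, *22*, 212–240.
8. Karczmarz, A.; Sankowski, P. A deterministic parallel APSP algorithm and its applications. In *Proc. SODA*, 2021.
9. Frederickson, G.N. Optimal algorithms for tree partitioning. In *Proc. SODA*, 1991.
10. Clarkson, K.L.; Shor, P.W. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **1989**, *4*, 387–421.
11. Karczmarz, A.; Nadara, W.; Sokołowski, M. Strongly polynomial parallel work-depth tradeoffs for directed SSSP. In *Proc. SODA*, 2026.
12. Hair, I.M.; Li, G.Z.; Li, J.; Zhang, J. Improved strongly polynomial work-span tradeoffs for directed single source shortest paths. arXiv:2607.19342, 2026.
13. Spencer, T.H. Time-work tradeoffs for parallel algorithms. *J. ACM* **1997**, *44*, 742–778.
14. Fakcharoenphol, J.; Rao, S. Planar graphs, negative weight edges, shortest paths, and near linear time. *J. Comput. Syst. Sci.* **2006**, *72*, 868–889.
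15. Mozes, S.; Wulff-Nilsen, C. Shortest paths in planar graphs with real lengths in $O(n\log^2n/\log\log n)$ time. In *Proc. ESA*, 2010.
16. Henzinger, M.R.; Klein, P.; Rao, S.; Subramanian, S. Faster shortest-path algorithms for planar graphs. *J. Comput. Syst. Sci.* **1997**, *55*, 3–23.
17. Klein, P.N.; Mozes, S.; Sommer, C. Structured recursive separator decompositions for planar graphs in linear time. In *Proc. STOC*, 2013.
18. Klein, P.N. Multiple-source shortest paths in planar graphs. In *Proc. SODA*, 2005.
19. Kaplan, H.; Mozes, S.; Nussbaum, Y.; Sharir, M. Submatrix maximum queries in Monge matrices and partial Monge matrices, and their applications. *ACM Trans. Algorithms* **2017**, *13*.
20. Mozes, S.; Nussbaum, Y.; Weimann, O. Faster shortest paths in dense distance graphs, with applications. arXiv:1404.0977, 2014.
21. Cole, R. Parallel merge sort. *SIAM J. Comput.* **1988**, *17*, 770–785.
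22. Borradaile, G.; Sankowski, P.; Wulff-Nilsen, C. Min $st$-cut oracle for planar graphs with near-linear preprocessing time. *ACM Trans. Algorithms* **2015**, *11*.
23. Gusfield, D. *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. Thesis, University of California, Berkeley, 1980.
24. Ullman, J.D.; Yannakakis, M. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.* **1991**, *20*, 100–125.
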